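# The Length of the Curve of Celis-Dennis-Tapia Trust-Region Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Celis-Dennis-Tapia step can travel when the tolerance on the linearized constraints is varied. For a positive definite model Hessian $B$, these steps form the curve $d(\mu)$ along which Zhang's algorithm searches. Let $\delta$ be the trust-region radius, let $A\in\mathbf R^{n\times m}$, $m\le n$, hold the constraint gradients, and let $\kappa\ge3$ bound the condition numbers of $B$ and of $AA^T$ on its range. We prove that the worst-case length of the curve is, up to absolute constant factors,
$$\delta\,\min\{m,\ln^2\kappa\}\,\min\{n,\ln\kappa\}.$$
No restriction on the remaining data is needed. When $\kappa$ is unrestricted, the worst-case length lies between $\frac\pi2m(2n-m-1)\delta$ and $\pi m(2n-m)\delta$. We also show that, if the inner subproblems are solved exactly, the length controls the error admitted by Zhang's stopping test, integrated over the constraint tolerance.

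**Keywords:** Constrained optimization, CDT problem, solution path, path length, condition number.

**Abbreviated Title:** The length of the CDT curve.

## 1 Introduction

The subject of this paper is the family of problems

$$\text{minimize}\quad q(d)\equiv g^Td+\tfrac12d^TBd,\quad d\in\mathbf R^n \tag{1.1}$$
$$\text{subject to}\quad \|d\|\le\delta \tag{1.2}$$
$$\text{and}\quad \|A^Td+h\|\le\theta, \tag{1.3}$$

in which $\theta$ varies and the other data are fixed. Here $B$ is symmetric positive definite, $0\ne A\in\mathbf R^{n\times m}$ with $m\le n$, and all norms are Euclidean. We write $\theta_{\min}$ for the least value of $\|A^Td+h\|$ on the ball (1.2).

Celis, Dennis and Tapia [2] introduced this problem, now called the CDT problem, to compute trust-region steps for equality constrained optimization. The tolerance $\theta$ is a design parameter. They derive it from a steepest descent step, while Powell and Yuan [11] use a different rule. One would therefore like to know how strongly the step depends on it.

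Zhang [12] placed all of these steps on one curve. Let $\phi(d)=\frac12\|A^Td+h\|^2$, and for $\mu\ge0$ let $d(\mu)$ and $\lambda(\mu)$ be the solution and the multiplier of

$$\mathcal P(\mu):\qquad \text{minimize}\quad q(d)+\mu\phi(d)\quad\text{subject to}\quad\|d\|\le\delta .$$

**Theorem 1.1 (Zhang)** *The functions $d(\mu)$ and $\lambda(\mu)$ are continuous, and $\rho(\mu)=\|A^Td(\mu)+h\|$ is non-increasing. If $\theta_{\min}<\theta<\rho(0)$, then $\rho(\mu)=\theta$ has a root, and at every root $d(\mu)$ is the unique solution $d^*(\theta)$ of (1.1)-(1.3).*

Zhang's algorithm is a search along this curve. We ask for its length,
$$\ell=\int_0^\infty\|d'(\mu)\|\,d\mu ,$$
which is the total variation of the CDT step over all values of $\theta$.

The corresponding question for one constraint is easy. If $\kappa$ bounds the condition number of $B$, the Levenberg-Marquardt curve has length $O(\delta\min\{\sqrt n,\sqrt{\ln\kappa}\})$ inside the ball (see Section 2). Gupta, Balakrishnan and Ramdas [7] proved that this is the exact order for gradient flow on convex quadratics.

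For problems with many linear inequalities, solution paths can have exponentially many pieces, as shown by Gärtner, Jaggi and Maria [6] and by Mairal and Yu [9]. In the other direction, Crofton's formula and a root count give upper bounds on curves. Dedieu, Malajovich and Shub [4] used this method for the curvature of the central path. Coste and Moussa [3] obtained bounds, polynomial in $n$, on the geodesic diameter of sets defined by few quadrics. We borrow the method in Section 2. We know of no earlier estimate of $\ell$.

Let $\mathcal L(m,n,\kappa)$ be the supremum of $\ell/\delta$ over all problems in which $B$, and $AA^T$ restricted to its range, have condition numbers at most $\kappa$. The data $g$, $h$ and $\delta$ are arbitrary, and $A$ may be rank deficient. Our main result is that, for $\kappa\ge3$,

$$c_1\le\frac{\mathcal L(m,n,\kappa)}{\min\{m,\ln^2\kappa\}\,\min\{n,\ln\kappa\}}\le c_2 \tag{1.4}$$

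with absolute constants $c_1,c_2>0$. Thus the second constraint raises the worst case from $\sqrt n$ to $mn$, and from $\ln^{1/2}\kappa$ to $\ln^3\kappa$. The upper bound holds even if the two constraint surfaces are nearly tangent or the multipliers are arbitrarily large. For $m\le n/2$, the lower bound holds even if $A$ has orthonormal columns.

Section 2 bounds $\ell$ in terms of $m$ and $n$. Section 3 gives the dimension-free bound. Section 4 constructs long curves, completes the proof of (1.4), and applies it to Zhang's stopping test. Some remarks close the paper.

Throughout, $\kappa\ge3$ and $L=\ln\kappa$. Constants implied by $O(\cdot)$ are absolute.

## 2 The curve and its degree

Put $C=AA^T$ and $b=Ah$. Scaling the variables, the objective and the residual changes neither $\ell/\delta$ nor the condition numbers. In Sections 2 and 3 we therefore assume

$$\delta=1,\qquad I\preceq B\preceq\kappa I,\qquad\text{the non-zero eigenvalues of }C\text{ lie in }[1,\kappa].$$

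For $\mu,\lambda\ge0$ define
$$H(\mu,\lambda)=B+\mu C+\lambda I,\qquad d(\mu,\lambda)=-H^{-1}(g+\mu b),\qquad F(\mu,\lambda)=\|d(\mu,\lambda)\|^2-1 .$$
Also let $y=Cd+b$ and $w=Bd+g$. When arguments are omitted, these quantities are evaluated on the curve, and a prime denotes the derivative along it. The length of a part of the curve means the integral of $\|d'\|$ over the corresponding set of $\mu$. The optimality conditions of $\mathcal P(\mu)$ are

$$w+\mu y+\lambda d=0,\qquad \|d\|\le1,\qquad \lambda\ge0,\qquad\lambda(1-\|d\|)=0. \tag{2.1}$$

We first describe $d(\mu,\lambda)$ for fixed $\lambda$. We call this curve a *fibre*.

**Lemma 2.1** *Fix $\lambda\ge0$, let $a=1+\lambda$, and write $z(t)=d(\mu,\lambda)$, where $t=\mu/(a+\mu)$. Then*
$$z(t)=z(0)+\sum_i\frac{s_it}{1-t+s_it}\,x_i, \tag{2.2}$$
*with at most $m$ terms and $s_i\in[1/\kappa,\kappa]$. Moreover, for complex coefficients satisfying $|\alpha_i|\le|\beta_i|$ for all $i$,*
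$$\Big\|\sum\alpha_ix_i\Big\|\le\sqrt\kappa\,\Big\|\sum\beta_ix_i\Big\|. \tag{2.3}$$

**Proof:** Let $E=B+\lambda I$, so that $aI\preceq E\preceq\kappa aI$. Since $b$ lies in the range of $C$, we can write $Cz(0)+b=-Cx$. Then
$$d(\mu,\lambda)-z(0)=\mu(E+\mu C)^{-1}Cx .$$
Expand $x$ in $E$-orthogonal vectors $x_i$ with $aCx_i=s_iEx_i$. Terms with $s_i=0$ drop out, and (2.2) follows. The non-zero $s_i$ are the non-zero eigenvalues of $aC^{1/2}E^{-1}C^{1/2}$, a matrix between $C/\kappa$ and $C$. Finally, (2.3) holds with factor one in the $E$-norm. □

By (2.2), $F(\cdot,\lambda)$ has at most $2m$ zeros unless it vanishes identically. Hence $[0,\infty)$ splits into finitely many intervals of two kinds. Inside the first kind, $\lambda=0$. Inside the second, $\lambda>0$ and $\|d\|=1$. On both, $d$ and $\lambda$ are analytic by the implicit function theorem.

Differentiating (2.1) gives $Hd'=-y-\lambda'd$. Since $\lambda\, d^Td'=\lambda'd^Td'=0$, we obtain, for $\mu>0$,

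$$(d')^THd'=-y^Td'=\mu^{-1}w^Td'. \tag{2.4}$$

We shall use two classical facts.

* *Crofton's formula* (see [5]). Let $\gamma$ be a piecewise smooth curve on the unit sphere, and let $\xi$ be a standard Gaussian vector. The expected number of simple zeros of $\xi^T\gamma$ is the length of $\gamma$ divided by $\pi$.
* *Bernstein's theorem* [1]. If $N$ polynomials in $N$ variables have their exponents in lattice polytopes $P_1,\dots,P_N$, then the number of their isolated common zeros in $(\mathbf C\setminus\{0\})^N$ is at most the coefficient of $t_1\cdots t_N$ in $\operatorname{vol}(\sum t_iP_i)$. See [8] for a similar use on central curves.

**Theorem 2.1** *For every problem with $B$ positive definite, $\ell\le\pi m(2n-m)\delta$.*

**Proof:** Consider first the part where $\lambda>0$. A simple zero $\mu>0$ of $\xi^Td(\mu)$ gives a solution $(d,\mu,\lambda)$ of
$$(B+\mu C+\lambda I)d+g+\mu b=0,\qquad \xi^Td=0,\qquad d^Td=1 .$$
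This solution is non-singular, and hence isolated. Indeed, the linearizations of the first and last equations force a null vector of the Jacobian to be a multiple of $(d',1,\lambda')$, and $\xi^Td'\ne0$.

Rotate the coordinates so that $\mu$ occurs only in the first $m$ equations. Let $\Delta_j$ be the standard $j$-simplex and $S$ the unit segment on the $\lambda$-axis. The exponents lie in $m$ copies of $\Delta_n\times\Delta_2$, in $n-m$ copies of $\Delta_n\times S$, and in $\Delta_n\times\{0\}$ and $2\Delta_n\times\{0\}$. This remains true after a translation of $d$, so vanishing coordinates may be disregarded.

With $T=t_1+\dots+t_m$ and $U=t_{m+1}+\dots+t_n$, the volume polynomial is
$$\frac{(T+U+t_{n+1}+2t_{n+2})^n}{n!}\Big(\frac{T^2}2+TU\Big).$$
The coefficient of $t_1\cdots t_{n+2}$ is $2\big[\binom m2+m(n-m)\big]=m(2n-m-1)$. By Crofton's formula, this part has length at most $\pi m(2n-m-1)$.

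Where $\lambda=0$, the curve follows the fibre $z$ with $\lambda=0$. For $\sigma>1$, lift this part to the two curves $(z,\pm\sqrt{\sigma^2-\|z\|^2})$ on the sphere of radius $\sigma$. A hyperplane with normal $(\xi,\xi_0)$ meets them only at zeros of $(\xi^Tz)^2-\xi_0^2(\sigma^2-\|z\|^2)$. By (2.2), there are almost surely at most $2m$ intersections in all. Each lift therefore has length at most $\pi m\sigma$. Letting $\sigma\downarrow1$ and adding the two bounds proves the theorem. □

For comparison, consider the part of the Levenberg-Marquardt curve $x(\lambda)=d(0,\lambda)$ inside the ball, with dots denoting $\lambda$-derivatives. Its coordinates in an eigenbasis of $B$ tend monotonically to zero, so its length is at most $\sqrt n$. Also $(1+\lambda)\|\dot x\|^2\le-x^T\dot x$, so by the Cauchy-Schwarz inequality the range $\lambda\le\kappa$ contributes $O(\sqrt L)$. For $\lambda\ge\kappa$ the speed is at most twice the rate of decrease of $\|x\|$, so this range contributes at most 2.

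## 3 A dimension-free bound

Put $\nu=\min\{m,L^2\}$. We shall show that the curve has length $O(\nu)$ on each band $a\le1+\lambda\le2a$, and that only $O(L)$ bands matter.

### 3.1 One band of multipliers

In the next two lemmas, $z$ is the fibre of Lemma 2.1, $f=\|z\|^2-1$, and a dot denotes $d/dt$.

The coefficient of $x_i$ in $\dot z(t)$ is $s_i/(1-t+s_it)^2$, which lies in $[1/\kappa,\kappa]$ for $t\in[0,1]$. Its pole, if any, is at distance at least
$$r(t)=\min\{t,1-t\}+1/\kappa$$
from $t$. Therefore (2.3) gives, for $t\in[0,1]$ and complex $\zeta$ with $|\zeta-t|\le r(t)/2$,

$$\|\ddot z(t)\|\le2\kappa^{3/2}\|\dot z(t)\|,\qquad \|\dot z(\zeta)\|\le4\sqrt\kappa\,\|\dot z(t)\| . \tag{3.1}$$

**Lemma 3.1** *If $f$ has three distinct zeros in $[0,1]$, then $\|z\|\le\kappa^6$ and $\|\dot z\|\le\kappa^7$ on $[0,1]$.*

**Proof:** Let the zeros be $t_1<t_2<t_3$, and choose $t^*\in(t_1,t_3)$ with $\ddot f(t^*)=0$. The coefficients in (2.2) increase with $t$. So (2.3) gives
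$$\|z(t^*)-z(t_1)\|\le\sqrt\kappa\,\|z(t_3)-z(t_1)\|\le2\sqrt\kappa ,$$
and $\|z(t^*)\|\le3\sqrt\kappa$. At $t^*$ we have $\|\dot z\|^2=-z^T\ddot z$, so (3.1) yields $\|\dot z(t^*)\|\le6\kappa^2$.

The coefficients of $z(t)-z(t_1)$ are at most $\kappa$ times those of $\dot z(t^*)$ in modulus. Those of $\dot z(t)$ are at most $\kappa^2$ times those of $\dot z(t^*)$. Hence $\|z(t)\|\le1+6\kappa^{7/2}$ and $\|\dot z(t)\|\le6\kappa^{9/2}$. □

**Lemma 3.2** *For every fibre the following hold.*

1. *There are $O(\nu)$ points $t\in[0,1]$ with $f(t)=0$ and $|\dot f(t)|\ge1/\kappa$.*
2. *The part of the fibre on which $\|z\|\le2$ has length $O(\nu)$.*

**Proof:** We may assume that $z$ is not constant, so that $\dot z\ne0$ on $[0,1]$. Cut $[0,1]$ into $O(L)$ intervals $J$, graded geometrically toward both ends, with $|J|\le r(t)/4$ for all $t\in J$.

Let $t\in J$, and let $\chi$ be holomorphic near the disc $|\zeta-t|\le r(t)/2$, with $\chi(t)\ne0$. By Jensen's formula, the number of zeros of $\chi$ in $J$ is at most
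$$\frac{\operatorname{mean}\ln|\chi|-\ln|\chi(t)|}{\ln2}, \tag{3.2}$$
where the mean is taken over the boundary of the disc.

For the first statement, the bound $2m$ follows from (2.2). If there are more than two such points, Lemma 3.1 and (3.1) give $\|z\|,\|\dot z\|\le\kappa^9$ on all of these discs. Thus $\dot f=2z^T\dot z$ is bounded there by $2\kappa^{18}$. If $J$ contains a point with $|\dot f|\ge1/\kappa$, then (3.2) shows that $\dot f$ has $O(L)$ zeros in $J$. By Rolle's theorem, so has $f$. Summing over $J$ gives $O(L^2)$.

For the second statement, let $\xi$ be standard Gaussian and let $N$ count the zeros of $\xi^T\dot z$ in $[0,1]$. Almost surely $N\le2m$. We also have
$$\mathbf E\ln|\xi^T\dot z(\zeta)|\le\ln\|\dot z(\zeta)\|,\qquad \mathbf E\ln|\xi^T\dot z(t)|\ge\ln\|\dot z(t)\|-1,$$
because the logarithm of the modulus of a standard normal variable has mean greater than $-1$. By (3.1) and (3.2), each $J$ contributes $O(L)$ to $\mathbf EN$. Hence $\mathbf EN=O(\nu)$.

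The function $\xi^Tz$ has at most $N+1$ monotone pieces, so
$$\int_0^1|\xi^T\dot z|\,\mathbf 1_{\{|\xi^Tz|\le8\}}\,dt\le16(N+1).$$
If $\|z\|\le2$, then $|\xi^Tz|>8$ has probability at most $1/16$. By the Cauchy-Schwarz inequality, the integrand then has expectation at least $(\sqrt{2/\pi}-\frac14)\|\dot z\|\ge\frac12\|\dot z\|$. Taking expectations completes the proof. □

We now transfer these estimates from the fibres to the curve.

**Lemma 3.3** *For every $a\ge1$, the part of the curve on which $a\le1+\lambda\le2a$ has length $O(\nu)$.*

**Proof:** We bound the two terms of
$$d'=\partial_\mu d(\mu,\lambda)-\lambda'H^{-1}d$$
separately.

For the first, put $\lambda_0=a-1$, $H_0=H(\mu,\lambda_0)$ and $d_0=d(\mu,\lambda_0)$. Then
$$d(\mu,\lambda)=H^{-1}H_0d_0=d_0-(\lambda-\lambda_0)H^{-1}d_0 .$$
The symmetric matrix $H^{-1}H_0$ has its eigenvalues in $[\frac12,1]$. Hence $\|d_0\|\le2$ on the part in question, and
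$$\|\partial_\mu d\|\le\|\partial_\mu d_0\|+2a\|H^{-1}CH^{-1}\|\le\|\partial_\mu d_0\|+2a\,\omega(\mu),$$
where $\omega=\|H_0^{-1}CH_0^{-1}\|$. The last step uses $H^{-2}\preceq H_0^{-2}$ and $\|H^{-1}CH^{-1}\|=\|C^{1/2}H^{-2}C^{1/2}\|$. Lemma 3.2 bounds the integral of $\|\partial_\mu d_0\|$ by $O(\nu)$.

We estimate $a\int\omega$ in two ways. First,
$$\int_0^MH_0^{-1}CH_0^{-1}\,d\mu=H(0,\lambda_0)^{-1}-H(M,\lambda_0)^{-1}$$
has rank at most $m$ and norm at most $1/a$. Taking traces gives $a\int\omega\le m$. Second,
$$a\,\omega\le\min\{\kappa/a,\ 1/\mu,\ 4\kappa^2a/\mu^2\}.$$
The first two entries follow from $H_0\succeq aI$ and $H_0\succeq\mu C$. The third follows from $C\preceq C^2$ and $\|\mu CH_0^{-1}\|\le1+\kappa$. Splitting the integral at $a/\kappa$ and $\kappa^2a$ gives $a\int\omega\le3L+5$. Thus $a\int\omega=O(\nu)$.

For the second term we may assume $\lambda>0$, so that $\lambda'=\partial_\mu F/(2d^TH^{-1}d)$. Call $\mu$ *transversal* if
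$$|\partial_\mu F|\ge\frac1\kappa\cdot\frac{1+\lambda}{(1+\lambda+\mu)^2}.$$
On the fibre through $d(\mu)$, this says that $|\dot f|\ge1/\kappa$. By Lemma 3.2, each value of $\lambda$ is taken at $O(\nu)$ transversal points. Since $\|H^{-1}d\|\le1/a$ and the band has width $a$, the change of variables $\mu\mapsto\lambda$ shows that these points contribute $O(\nu)$.

At the other points we use
$$\frac{\|H^{-1}d\|}{d^TH^{-1}d}\le\sqrt{\operatorname{cond}H}\le\sqrt{\kappa(a+\mu)/a}.$$
This gives $|\lambda'|\,\|H^{-1}d\|\le a^{1/2}(a+\mu)^{-3/2}$, whose integral over $[0,\infty)$ is 2. □

### 3.2 The remaining multipliers

Since $g$ and $h$ are unrestricted, $\lambda$ may pass through arbitrarily many bands. Put
$$G=\|g\|+\kappa,\qquad\beta=\|b\|+\kappa,\qquad\mu_0=G/(2\beta),\qquad\Lambda=\kappa(1+7\mu_0).$$
Then $\|w\|\le G$ and $\|y\|\le\beta$. If $\beta\ge5\kappa$, then $\|y\|\ge\frac35\beta$, and (2.1) gives
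$$\tfrac35\,\mu\beta\le\lambda+G. \tag{3.3}$$
Let $R$ be the orthogonal projector onto the range of $C$, and write $u=Rd$ and $v=d-u$.

**Lemma 3.4** *The part of the curve on which $\lambda\ge2G$ has length $O(L)$.*

**Proof:** On this part, (2.1) gives $\mu\beta\ge\lambda-G\ge G$, and (2.4) gives $\|d'\|\le G/(\mu\lambda)$. If $\beta\ge5\kappa$, then $\lambda\ge\frac25\mu\beta$ by (3.3), and the length is at most
$$\int_{G/\beta}^\infty\frac{5G}{2\beta\mu^2}\,d\mu=\frac52 .$$
If $\beta<5\kappa$, then $\mu\ge G/(5\kappa)$ and $\|d'\|\le1/(2\mu)$. So the range $\mu\le G$ contributes $O(L)$, and it remains to consider $\mu\ge G$.

The minimizers of $\phi$ on the ball form a set $S=\{x:\|x\|\le1,\ Rx=\hat u\}$. Put $q_\infty=\min_Sq$ and $e=\|u-\hat u\|\le2$. For $x\in S$ we have $\phi(d)-\phi(x)\ge e^2/2$. The optimality of $d$ in $\mathcal P(\mu)$ therefore gives
$$\mu e^2/2\le q_\infty-q(d)\le G\operatorname{dist}(d,S).$$

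Let $\sigma\in[0,1]$ be maximal with $\hat u+\sigma v\in S$. If $\sigma<1$, then
$$\|v-\sigma v\|^2\le\|v\|^2-\|\sigma v\|^2\le\|\hat u\|^2-\|u\|^2\le2e .$$
In either case $\operatorname{dist}(d,S)\le2\sqrt e$. It follows that $e^{3/2}\le4G/\mu$, and so
$$0\le q_\infty-q(d(\mu))\le4G\,(G/\mu)^{1/3}.$$

By (2.4), the derivative of $q(d(\mu))$ is at least $\mu\lambda\|d'\|^2$. By the Cauchy-Schwarz inequality, the part with $\lambda\ge2G$ and $2^jG\le\mu\le2^{j+1}G$ has squared length at most $2\cdot2^{-j/3}$. These lengths have a bounded sum over $j\ge0$. □

**Lemma 3.5** *The part of the curve on which $4\kappa\le\lambda\le G/\kappa^8$ and $\lambda\notin(\mu_0,\Lambda)$ has length $O(1)$.*

**Proof:** On this part, (2.1) gives $\mu\beta\ge G-2\kappa-\lambda\ge G/2$, so $\mu\ge\mu_0$. Moreover,
$$\|d(0,\lambda)\|\ge\frac{\|g\|}{\kappa+\lambda}\ge\frac{\kappa^8}4>\kappa^6 .$$
By Lemma 3.1, each value of $\lambda$ in this range is taken at most twice along the curve.

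Suppose first that $\lambda\le\mu_0$. Let $C^+$ be the pseudo-inverse of $C$, so that $\|C^+\|\le1$. Put $s=\lambda/\mu\le1$ and $\eta=C^+(b+g/\mu)$. Then (2.1) splits into
$$\lambda v=-(I-R)w,\qquad (I+sC^+)u=-\eta-\mu^{-1}C^+Bd .$$
With $\gamma=\|(I-R)g\|+\kappa$, the first equation gives $\|v\|\le\gamma/\lambda$ and $\gamma\le\lambda+2\kappa\le\frac32\lambda$. The second gives $\|\eta\|\le3$. Differentiating both and using $\mu\ge\lambda\ge4\kappa$, we find
$$\|v'\|\le\tfrac14\|d'\|+\frac{\gamma|\lambda'|}{\lambda^2},\qquad
\|u'\|\le\tfrac14\|d'\|+\frac{|\lambda'|}{\mu_0}+\frac{\mu_0+\kappa}{\mu^2}+\|\eta'\| .$$

Each value of $\lambda\in[\frac23\gamma,\mu_0]$ is taken at most twice, so the two terms containing $\lambda'$ have integrals at most 3 and 2. The term $(\mu_0+\kappa)/\mu^2$ has integral at most $\frac54$. The vector $\eta$ moves monotonically along a line and has norm at most 3 on this part, so $\int\|\eta'\|\le6$. Adding the two inequalities bounds the length by 25.

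Now suppose that $\lambda\ge\Lambda$. Then $\beta\ge5\kappa$, since otherwise $\mu_0>G/(10\kappa)>G/\kappa^8\ge\lambda$. By (3.3), $\mu\le7\mu_0$, so $\|B+\mu C\|\le\Lambda$. The vector
$$p=g+\mu b=-(B+\mu C+\lambda I)d$$
therefore satisfies $\|p\|+\Lambda\le3\lambda$.

Let $\Pi_x$ denote the orthogonal projector onto $x^\perp$, and put $\epsilon=\|\Pi_bg\|=\|\Pi_bp\|$. Then
$$\|\Pi_db\|=\|b\|\,\|\Pi_bd\|\le\|b\|(\epsilon+\Lambda)/\lambda .$$
Since $d^Td'=0$, (2.4) gives $\lambda\|d'\|\le\|\Pi_dy\|\le\kappa+\|\Pi_db\|$. Let $t=b^Tp/\|b\|$, so that $t'=\|b\|$ and $(\|p\|+\Lambda)^2\ge t^2+(\epsilon+\Lambda)^2$. We obtain
$$\|d'\|\le\frac\kappa\Lambda+\frac{9(\epsilon+\Lambda)\,t'}{t^2+(\epsilon+\Lambda)^2}.$$
The integral of the right-hand side over $\mu\le7\mu_0$ is at most $1+9\pi$. □

The three estimates together cover the whole curve.

**Theorem 3.1** *If $B$ is positive definite, and $B$ and $AA^T$ on its range have condition numbers at most $\kappa$, then $\ell=O(\delta\min\{m,L^2\}\,L)$.*

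**Proof:** The multipliers not covered by Lemmas 3.4 and 3.5 lie in
$$[0,4\kappa]\ \cup\ [\mu_0,\Lambda]\ \cup\ [G/\kappa^8,2G].$$
On each of these intervals, $1+\lambda$ varies by a factor of at most $2\kappa^8$. They are thus covered by $O(L)$ bands, and Lemma 3.3 applies to each. □

## 4 Worst-case problems

Both constructions below use the same mechanism. A stiff group of variables is steered by $\mu$ and controls the linear term seen by a softer group. The soft variables respond by sweeping across the sphere. We take $\delta=1$.

### 4.1 Problems with unrestricted conditioning

We add one variable at a time, each on a new scale, as Mairal and Yu [9] did for the Lasso. We repeatedly use the lower semicontinuity of length under pointwise convergence of curves.

**Theorem 4.1** *The supremum of $\ell/\delta$ over all problems with given $m\le n$ and positive definite $B$ lies between $\frac\pi2m(2n-m-1)$ and $\pi m(2n-m)$.*

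**Proof:** The upper bound is Theorem 2.1. For the lower bound, let $\sigma(t)$ minimize $\frac12d^TBd+t\,g^Td$ on the unit ball. Call the length of $\sigma$ on $[0,1]$ the *radial length* of $(B,g)$. Note that $\sigma(-t)=-\sigma(t)$.

We prove by induction on $n$ that, for $0\le m\le n$, there are problems with $\|B^{-1}g\|>1$ whose radial length and whose $\ell$ are, up to an arbitrarily small loss, at least
$$1+\tfrac\pi2(n-1)\qquad\text{and}\qquad\tfrac\pi2m(2n-m-1).$$
For $n=1$, take $B=1$ and $g=2$.

Given such a problem in $n-1$ variables, with radial length $Q$, add a variable $x$ and set
$$\tilde q(d,x)=\tfrac12d^TBd+\frac x\varepsilon\,g^Td+\frac K2x^2+2Kx .$$
For large $K$ its Hessian is positive definite. Its unconstrained minimizer then has $x\le-2$, so it lies outside the ball.

For fixed $x\in(-1,1)$, the minimizer of $\tilde q$ on the corresponding slice of the ball is
$$\Gamma(x)=\Big(\sqrt{1-x^2}\;\sigma\Big(\frac{x}{\varepsilon\sqrt{1-x^2}}\Big),\ x\Big),$$
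which does not depend on $K$. As $\varepsilon\to0$, we have $\Gamma(\varepsilon t)\to(\sigma(t),0)$. So $\Gamma$ has length at least $Q-o(1)$ on each of $[-\varepsilon,0]$ and $[0,\varepsilon]$. For $x\le-\varepsilon$ it lies on the unit sphere, so its length on $[-1,-\varepsilon]$ is at least $\frac\pi2-\arcsin\varepsilon$.

The new radial curve runs along $\Gamma$ from $x=0$ to a point $x=x_K$, and $x_K\to-1$ as $K\to\infty$. Its length is therefore at least $Q+\frac\pi2-o(1)$. This settles the case $m=0$.

For $m\ge1$, start from a problem with $m-1$ constraints and curve length $\ell$. Take the new residual to be $(A^Td+h,\ M(x-\varepsilon))$, and let $M\to\infty$. Two ranges of $\mu$ contribute.

* At $\mu=t/M^2$, the new curve converges to the minimizer of $\tilde q+\frac t2(x-\varepsilon)^2$ on the ball. As $t$ goes from $0$ to $\infty$, this point runs along $\Gamma$ from $x_K$ to $\varepsilon$.
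* At fixed $\mu>0$, the new curve converges to the old curve with radius $\sqrt{1-\varepsilon^2}$, placed in the slice $x=\varepsilon$.

Letting $M\to\infty$, then $K\to\infty$, then $\varepsilon\to0$, we obtain a length of at least $\ell+2Q+\frac\pi2-o(1)$. By induction we may assume $2Q+\frac\pi2\ge\pi(n-1)$. This is exactly the increase of $\frac\pi2m(2n-m-1)$ from $(m-1,n-1)$ to $(m,n)$. □

### 4.2 Problems with prescribed conditioning

To keep $\kappa$ small, we generate the oscillations with a product of the type introduced by Newman [10].

**Lemma 4.1** *For an integer $p\ge1$, let $\sigma_i=e^{i/\sqrt p}$ and $t_j=e^{(j+1/2)/\sqrt p}$. Write*
$$f(t)=\prod_{i=1}^p\frac{\sigma_i-t}{\sigma_i+t}=1+\sum_{i=1}^p\alpha_i\frac{t}{t+\sigma_i}.$$
*Then $(-1)^jf(t_j)\ge e^{-5\sqrt p}$ for $0\le j\le p$, and $|\alpha_i|\le2e^{5\sqrt p}$.*

**Proof:** The sign of $f(t_j)$ is clear. The function $\ln\coth$ is positive, decreasing and convex on $(0,\infty)$, with integral $\pi^2/8$. Hence
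$$\prod_{l\ge0}\coth^2\frac{l+1/2}{2\sqrt p}\le e^{\pi^2\sqrt p/2}\le e^{5\sqrt p}.$$
This product bounds both
$$\frac1{|f(t_j)|}=\prod_i\coth\frac{|j+1/2-i|}{2\sqrt p}\qquad\text{and}\qquad\frac{|\alpha_i|}2=\prod_{j\ne i}\coth\frac{|i-j|}{2\sqrt p}.\qquad\square$$

**Theorem 4.2** *For all integers $p,k\ge1$ there is a problem with $m=p$, $n=p+k$, $A^TA=I$ and $I\preceq B\preceq e^{132(\sqrt p+k)}I$, for which $\ell\ge pk\,\delta$.*

**Proof:** Let $D=\operatorname{diag}(100^i)_{i=1}^k$, $c=(10^i)_{i=1}^k$, $X=e^{6(\sqrt p+k)}$ and $K=X^{20}$. Each of
$$1+\|\alpha\|_1,\qquad 1/|f(t_j)|,\qquad \sigma_p,\qquad 4\sqrt p,\qquad \|D\|,\qquad \|c\|$$
is at most $X$.

Write $d=(u,v)\in\mathbf R^p\times\mathbf R^k$. Let the residual be $u-X^{-1}(1,\dots,1)^T$, and let
$$q=\frac K2\sum_i\sigma_iu_i^2+\frac12v^TDv-s(u)\,c^Tv,\qquad s(u)=X^3(1+X\alpha^Tu).$$
The off-diagonal block of $B$ has norm at most $X^6$, so $I\preceq B\preceq X^{22}I$. The optimality conditions read
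$$(K\sigma_i+\mu+\lambda)u_i=\mu/X+X^4\alpha_i\,c^Tv,\qquad (D+\lambda I)v=s(u)\,c. \tag{4.1}$$

The first equation gives $|u_i|\le2/X$, so $\|u\|\le\frac12$ and $|s(u)|\le2X^4$. If $\lambda>0$, then $\|v\|\ge\sqrt3/2$, and the second equation gives $\lambda\le X^6$. Putting $\mu=Kt$ in the first equation, we obtain
$$\Big|u_i-\frac{t}{X(t+\sigma_i)}\Big|\le\frac{2X^6}K,\qquad\text{and hence}\qquad|s(u)-X^3f(t)|\le1 .$$

At $\mu_j=Kt_j$ we thus have $(-1)^js(u)\ge X^2-1$. Since $|v_k|\le1$, (4.1) forces $\lambda(\mu_j)>100^k$. Between $\mu_{j-1}$ and $\mu_j$ there is a point where $s(u)=0$. At that point $v=0$, so $\|d\|\le\frac12$ and $\lambda=0$. On each side of it, the continuous function $\lambda(\mu)$ takes the values $100,100^2,\dots,100^k$ in order.

When $\lambda=100^i$, the entries $v_l$ are proportional to $1/(10^{l-i}+10^{i-l})$. This number is $\frac12$ for $l=i$ and is at most $10^{-|l-i|}$ otherwise. Since $\sqrt3/2\le\|v\|\le1$, we get $|v_i|\ge0.8$ and $|v_l|\le0.2$ for $l\ne i$. Each side therefore consists of $k$ stages, and in each stage $d$ moves by at least $0.6$. There are $2p$ sides, so $\ell\ge1.2\,pk$. □

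We can now prove the main result.

**Theorem 4.3** *There are absolute constants $c_1,c_2>0$ such that (1.4) holds for all $1\le m\le n$ and $\kappa\ge3$. If $m\le n/2$, the lower bound holds already for problems with $A^TA=I$.*

**Proof:** If $n\ge L$, the upper bound is Theorem 3.1. If $n<L$, then $m\le L^2$, and it follows from Theorem 2.1.

For the lower bound, suppose that $n\ge2$ and $L\ge264$. Apply Theorem 4.2 with
$$p=\min\{m,\lfloor n/2\rfloor,\lfloor(L/264)^2\rfloor\},\qquad k=\min\{\lfloor n/2\rfloor,\lfloor L/264\rfloor\}.$$
Then $132(\sqrt p+k)\le L$, and $pk$ has the required order.

Append $n-p-k$ variables with identity Hessian and zero gradient. Append $m-p$ residuals, taken to be distinct new variables if $m\le n/2$ and to be zero otherwise. The new variables vanish along the curve, so its length is unchanged.

If $n=1$ or $L<264$, the denominator in (1.4) is bounded by an absolute constant. Take $B=I$, $g=0$, $h=e_1$, and let $A$ consist of the first $m$ columns of $I$. Then $\ell=1$. □

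### 4.3 Length and the accuracy of the step

Zhang's algorithm accepts $d(\mu)$ once $|\rho(\mu)-\theta|\le\tau\theta$, where $0<\tau<1$. Assume that $\mathcal P(\mu)$ is solved exactly. The largest error admitted by this test is
$$e_\tau(\theta)=\sup\{\|d(\mu)-d^*(\theta)\|:\ |\rho(\mu)-\theta|\le\tau\theta\}.$$

At an individual $\theta$, no bound in terms of $\kappa$ tends to zero with $\tau$. For example, if $n=A=B=\delta=1$, $g=0$ and $h$ is large, then $d^*(\theta)=\theta-h$ for $h-1<\theta<h$. A relative change of about $1/h$ in $\theta$ then moves the step by $\delta$. After integration over $\theta$, however, the length gives the correct bound.

**Corollary 4.1** *With integrals taken over $\theta_{\min}<\theta<\rho(0)$,*
$$\int e_\tau(\theta)\frac{d\theta}\theta\le\ell\,\ln\frac{1+\tau}{1-\tau},\qquad \liminf_{\tau\to0}\frac1\tau\int e_\tau(\theta)\frac{d\theta}\theta\ge\ell .$$

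**Proof:** The values of $\mu$ that pass the test form an interval containing a root of $\rho(\mu)=\theta$. So $e_\tau(\theta)$ is at most the integral of $\|d'\|$ over that interval. A given $\mu$ passes only if $\rho(\mu)/(1+\tau)\le\theta\le\rho(\mu)/(1-\tau)$. Fubini's theorem gives the first inequality.

By (2.4), $\rho'<0$ wherever $d'\ne0$. Hence $d^*$ is a piecewise smooth reparametrization of the curve, and $\int\|\partial_\theta d^*\|\,d\theta=\ell$. For fixed $\theta$ and small $\tau$,
$$e_\tau(\theta)\ge\|d^*((1+\tau)\theta)-d^*(\theta)\| .$$
Fatou's lemma gives the second inequality. □

For $\tau\le\frac12$, the integrated error is therefore $O(\tau\delta\ln^3\kappa)$ in every dimension. By Theorem 4.3, the exponent 3 cannot be lowered.

## 5 Concluding remarks

The curve of CDT steps is much less tame than its counterpart for one constraint. In the problem of Theorem 4.2, it leaves the trust-region boundary and returns to it $m$ times. This attains the bound of $2m$ breakpoints from Section 2. On the other hand, such behavior requires poor conditioning: the length grows at most like $\ln^3\kappa$, whatever $g$, $h$ and $\delta$ may be.

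Theorem 2.1 also applies to indefinite $B$ on any range $\mu\ge\mu_1$ where $B+\mu_1AA^T$ is positive definite, since one may replace $q$ by $q+\mu_1\phi$. It thus covers the reduced Hessian problems considered in [12]. For general indefinite $B$ the solution of $\mathcal P(\mu)$ may jump, and we make no claim.

Our results concern the geometry of the curve, not the number of iterations of a particular root finder. We have not closed the gap, asymptotically a factor of two, in Theorem 4.1. It would also be of interest to find the power of $\ln\kappa$ that corresponds to three or more quadratic constraints.
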